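\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CSP}{\ensuremath{\mathrm{CSP}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\poly}{\ensuremath{\mathsf{poly}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\FO}{\ensuremath{\mathsf{FO}}}
\newcommand{\tup}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\F}{\mathbb{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{examples}{Examples}

\begin{document}

\title{\Large\bf Short Definitions in Positive Equality-free FO:\\ Separating Formulae and Canonical Sentences}
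\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a formula of positive equality-free first-order logic must be in order to define a relation on a finite structure, or to tell two finite structures apart. The known constructions are exponential. Over any fixed finite relational signature, we prove that if some such formula is true in $A$ and false in $B$, then one of polynomial size, with prefix $\forall^*\exists^*$, can be computed in polynomial time. It follows that every definable relation of fixed arity has a definition of size polynomial in the structure. We then determine the finite $A$ for which a single sentence of size polynomial in $n$ does this job for all $B$ of size at most $n$. This happens exactly when a certain constraint satisfaction problem attached to $A$ is in $\coNP/\poly$; if $\NP\not\subseteq\coNP/\poly$, exactly when that problem is in \Ptime.
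\end{abstract}

\section{Introduction}

\emph{Positive equality-free} first-order logic, $\{\exists,\forall,\wedge,\vee\}$-\FO, has both quantifiers and both binary connectives, but neither negation nor equality. Martin \cite{Martin} classified its model checking problem over boolean structures and over digraphs of size three, and found the complexities \Logspace, \NP-complete, \coNP-complete and \Pspace-complete. His hardness proofs rest on definitions of one digraph in another, found by hand and each a line or two long. Madelaine and Martin then showed that the definable relations are those invariant under the surjective hyper-endomorphisms \cite{MMGalois}, and extended the tetrachotomy to all finite structures \cite{MMTetra} (see also \cite{Direttissima}, and \cite{ABB} for pairs of structures). The definitions supplied by this theory are long. On a structure with $n$ elements they contain a disjunction of $n^n$ terms, one for each evaluation of $n$ universal variables \cite[Lemma 2.1]{MMGalois}.

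Were the short definitions of \cite{Martin} an accident of small size? We have not seen the question raised, and know of no earlier subexponential bound. Neighbouring logics give conflicting hints. Without $\forall$, the canonical query \cite{ChandraMerlin} yields short definitions. With equality, the long disjunction can be replaced by $\forall v\,\bigvee_i v=v_i$ \cite{MMGalois}. On the other hand, primitive positive definitions \cite{Willard} and quantifier-free definitions \cite{Areces} can be exponentially longer than the structure and relation that they concern. (For primitive positive definitions over a fixed structure, see \cite{BulinKompatscher}.)

We answer the question in two forms, always for finite structures over a fixed finite relational signature. In Section~\ref{sec:sep} we prove that two structures which can be separated at all can be separated by a formula of polynomial size, computable in polynomial time. Every definable relation of fixed arity therefore has a definition of polynomial size. The formula separating $A$ from $B$ depends on $B$, whereas the exponential canonical sentence of \cite{MMTetra} depends only on $A$ and the size of $B$. In Section~\ref{sec:can} we prove that a fixed $A$ has canonical sentences of polynomial size if and only if $\CSP(A^\circ)$ is in $\coNP/\poly$, where $A^\circ$ consists of the complements of the projections of the relations of $A$. If $\NP\not\subseteq\coNP/\poly$, both outcomes occur among boolean structures and among digraphs of size three.

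The method is to replace a long disjunction by quantifiers. This is easy given two formulae that are satisfiable separately but not together, since these can stand for the two values of a bit; the hardness proofs of \cite{BHR,Direttissima} work in this way. Our gadget, a relative of the rainbow colouring argument of \cite{ABB}, provides only polynomially many formulae that cannot \emph{all} hold together. It narrows a value down to a list of polynomial length. Monotone verification against lists is familiar from the minimum monotone satisfying assignment problem \cite{ABMP,DinurSafra,Marx}, but those constructions tolerate lists of size subpolynomial in the formula. Umans \cite{Umans} reaches polynomial size with circuits that are not syntactically monotone. We therefore prove what we need from scratch, as a communication protocol, and turn the protocol into a formula in the manner of Karchmer and Wigderson \cite{KW}.

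\section{Preliminaries}

Fix a finite relational signature whose arities lie between $1$ and $r$. Structures are finite and non-empty, and a structure shares its name with its universe. \emph{Formula} means formula of $\{\exists,\forall,\wedge,\vee\}$-\FO. We allow the empty conjunction $\top$ and the empty disjunction $\bot$, which can be simplified out of any formula not equivalent to one of them. The size of a formula is its length as a string, so subformulae are not shared. Logarithms are to base $2$.

The structure $\overline A$ is $A$ with every relation complemented. The \emph{dual} $\varphi^*$ of $\varphi$ exchanges $\exists$ with $\forall$ and $\wedge$ with $\vee$. As in \cite{Martin}, $A\models\varphi(\tup a)$ iff $\overline A\not\models\varphi^*(\tup a)$.

A \emph{hypermorphism} from $A$ to $B$ (a surjective hyper-morphism in \cite{MMTetra}) is a set $Z\subseteq A\times B$ that projects onto both $A$ and $B$, and such that, for every symbol $R$, any tuple that is coordinatewise $Z$-related to a tuple of $R^A$ lies in $R^B$. For $\tup a\in A^p$ and $\tup b\in B^p$, write $(A,\tup a)\le(B,\tup b)$ if some hypermorphism contains all the pairs $(a_i,b_i)$. When $p=0$ we write $A\le B$. Let $\varphi_{[\exists/c]}$ be $\varphi$ with its existential variables instantiated as $c$. The following is standard \cite{MMGalois,MMTetra}.

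\begin{lemma}\label{lem:pres}
Let $Z$ witness $(A,\tup a)\le(B,\tup b)$, and let $A\models\varphi(\tup a)$. Then $B\models\varphi(\tup b)$. If $A\times\{c\}\subseteq Z$, then also $B\models\varphi_{[\exists/c]}(\tup b)$.
\end{lemma}
\begin{proof}
Use induction on $\varphi$. At $\exists$, carry a witness forwards along $Z$ (to $c$, for the second claim). At $\forall$, carry an arbitrary element of $B$ backwards along $Z$.
\end{proof}

Given $(A,\tup a)$, $(B,\tup b)$ and maps $f:A\to B$ and $g:B\to A$, put
\[
Z_{f,g}:=\{(a_i,b_i):i\le p\}\cup\{(a,f(a)):a\in A\}\cup\{(g(b),b):b\in B\}.
\]
Take variables $\tup z=(z_1,\ldots,z_p)$, $\tup x=(x_a)_{a\in A}$ and $\tup u=(u_b)_{b\in B}$. Let $\Delta_g$ be the conjunction of all atoms in these variables that hold in $A$ under $\tup z\mapsto\tup a$, $x_a\mapsto a$, $u_b\mapsto g(b)$. From the definitions,
\begin{itemize}
\item[$(\dag)$] $Z_{f,g}$ is a hypermorphism iff $\Delta_g$ holds in $B$ under $\tup z\mapsto\tup b$, $x_a\mapsto f(a)$, $u_b\mapsto b$.
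\end{itemize}

As an intermediate device we allow formulae to contain \emph{switches}, that is, propositional variables, which may occur negated. If $\Phi$ has switches $w_1,\ldots,w_\ell$ and $w\in\{0,1\}^\ell$, then $\Phi[w]$ is the formula obtained by replacing each literal by its value, $\top$ or $\bot$.

\section{Separating Formulae}\label{sec:sep}

A formula $\varphi$ \emph{separates} $(A,\tup a)$ from $(B,\tup b)$ if $A\models\varphi(\tup a)$ and $B\not\models\varphi(\tup b)$.

\begin{theorem}[Short separation]\label{thm:sep}
For each finite relational signature there is a polynomial-time algorithm which, given finite $(A,\tup a)$ and $(B,\tup b)$, outputs a formula with prefix $\forall^*\exists^*$ that separates $(A,\tup a)$ from $(B,\tup b)$, provided that any formula does. The same holds with prefix $\exists^*\forall^*$.
\end{theorem}

\begin{corollary}\label{cor:def}
Fix the signature and an arity $p$. Given $A$ and a relation $Q\subseteq A^p$ that is definable in $A$, a definition of $Q$, with either of these prefixes, can be computed in time polynomial in $|A|$.
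\end{corollary}
\begin{proof}
Take $\bigvee_{\tup a\in Q}\bigwedge_{\tup b\notin Q}\varphi_{\tup a,\tup b}$, where $\varphi_{\tup a,\tup b}$ separates $(A,\tup a)$ from $(A,\tup b)$. Rename the bound variables apart and merge the prefixes.
\end{proof}

We derive the theorem from the next two propositions. The first does most of the work.

\begin{proposition}[Elimination of switches]\label{prop:elim}
Let $\Phi$ be a formula with switches $w_1,\ldots,w_\ell$, let $\gamma_1,\ldots,\gamma_K$ be formulae, and let $\tup y$ be variables not free in $\Phi$. One can compute in polynomial time a formula $\Xi$ without switches such that, in every structure and under every assignment,
\[
\Big(\bigwedge_i\exists\tup y\,\gamma_i\Big)\wedge\bigvee_{w}\Phi[w]
\quad\Longrightarrow\quad\Xi\quad\Longrightarrow\quad
\Big(\exists\tup y\bigwedge_i\gamma_i\Big)\vee\bigvee_{w}\Phi[w].
\]
The formula $\Xi$ is an existential block followed by a positive combination of copies of $\Phi$, in which literals are replaced by positive combinations of copies of the $\gamma_i$ with $\tup y$ renamed. These combinations depend only on $\ell$ and $K$.
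\end{proposition}

Its proof occupies Sections~\ref{sec:prot} and~\ref{sec:deliver}. Call $(B,\tup b)$ \emph{admissible} for $(A,\tup a)$ if no $Z_{f,g}$ with $f$ constant is a hypermorphism.

\begin{proposition}\label{prop:S}
From $(A,\tup a)$ and $(B,\tup b)$ one can compute in polynomial time a $\forall^*\exists^*$ formula $S_B(\tup z)$ such that
\begin{itemize}
\item[$(i)$] if $(B,\tup b)$ is admissible, then $A\models S_B(\tup a)$, and
\item[$(ii)$] if $B\models S_B(\tup b)$, then $(A,\tup a)\le(B,\tup b)$.
\end{itemize}
\end{proposition}
\begin{proof}
Encode maps $g:B\to A$ by strings $w$ made of $|B|$ blocks of $1+\lfloor\log|A|\rfloor$ bits, using a fixed surjection from blocks to $A$. Whether an atom $\alpha$ in $\tup z,\tup x,\tup u$ occurs in $\Delta_g$ depends on at most $r$ blocks. So a propositional formula $\chi_\alpha$ of polynomial size says that it does not occur. Put $\Phi:=\bigwedge_\alpha(\alpha\vee\chi_\alpha)$. Then $\bigvee_w\Phi[w]$ is equivalent to $\bigvee_g\Delta_g$.

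Let $\tup y$ consist of $r|B|$ new variables. For $c\in B$ and a set $I$ of $r$ of these variables, let $\gamma_{c,I}$ be the disjunction of all atoms in $\tup z$, $\tup u$ and $I$ that are false in $B$ when $\tup z\mapsto\tup b$, $u_b\mapsto b$ and all of $I$ is sent to $c$. There are polynomially many such formulae. Obtain $\Xi$ from Proposition~\ref{prop:elim}, and put $S_B:=\forall\tup u\,\exists\tup x\,\Xi$.

$(i)$. Let $\tup u$ be evaluated in $A$ by a map $g$, and set $x_a\mapsto a$, so that $\Delta_g$ holds. Fix $c$ and $I$. By admissibility and $(\dag)$, some atom of $\Delta_g$ is false in $B$ when $f$ is constantly $c$. It contains at most $r$ variables of $\tup x$. Renaming them injectively into $I$ gives a disjunct of $\gamma_{c,I}$ that can be satisfied in $A$. Thus every $\exists\tup y\,\gamma_{c,I}$ holds, and so does $\Xi$.

$(ii)$. Set $u_b\mapsto b$, and let $f$ give witnesses for $\tup x$. Any evaluation of $\tup y$ in $B$ sends some set $I$ of $r$ variables to a single $c$, and then $\gamma_{c,I}$ is false. Hence $\Xi$ implies some $\Delta_g$, and $(\dag)$ applies.
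\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If some formula separates, then $(A,\tup a)\not\le(B,\tup b)$ by Lemma~\ref{lem:pres}. In particular $(B,\tup b)$ is admissible, so $S_B$ separates. For the other prefix, separate $(\overline B,\tup b)$ from $(\overline A,\tup a)$ and take the dual.
\end{proof}

\subsection{From protocols to formulae}\label{sec:prot}

For the rest of Section~\ref{sec:sep}, $m$ is a sufficiently large integer, $N:=2^m$, and $O(\cdot)$ hides absolute constants.

Alice holds a string $w\in\{0,1\}^\ell$, where $\ell\le N$. A \emph{menu} is an indexed family of $2^{O(m)}$ maps $\pi$ on $\{0,1\}^\ell$, each $\F_2$-linear with $O(m)$ output bits. Bob holds a \emph{listing}, which gives for each $\pi$ a set $L_\pi$ of at most $N$ values. The listing need not be related to $w$.

They follow a deterministic protocol in which every bit that Alice sends is a parity of bits of $w$. The transcript so far determines who speaks next and which parity is due, so Bob announces any choice that affects this. That rule and the menu must be computable in time $2^{O(m)}$, as will be evident for our protocols. Bob's choices need not be efficiently computable. Alice is \emph{caught} when the parities she has sent determine some value $\pi(w)$, and this value is outside $L_\pi$.

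We say that strings of length $\ell$ can be \emph{delivered} if there are a menu and a protocol of $O(m)$ bits, in two phases, such that the following hold for every $w$ and every listing.
\begin{itemize}
\item Phase 1 ends with Bob privately forming a \emph{guess} $w'\in\{0,1\}^\ell$.
\item Phase 2 may be started from any position $j$, known to both, with $w_j\ne w'_j$. It begins with Alice sending $w_j$, and by its end she is caught.
\end{itemize}
We prove in Lemma~\ref{lem:long} that strings of length $N$ can be delivered.

\begin{proof}[Proof of Proposition~\ref{prop:elim}, given Lemma~\ref{lem:long}]
Repeat some $\gamma_i$ so that $K=2^\kappa\ge2$, and index them by $\{0,1\}^\kappa$. Take the least permitted $m$ with $N\ge\max(\ell,K^2)$, and add unused switches so that $\ell=N$. Pad the outputs of the menu to a common length $s\ge\kappa$, with $s=O(m)$, and regard them as elements of $\F_{2^s}$. For $a,b\in\F_{2^s}$, let $e_{a,b}(v)$ be the first $\kappa$ bits of $av+b$. Take a new copy $\tup y^{\pi,a,b}$ of $\tup y$ for each $\pi,a,b$, and put
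\[
\lambda_{\pi,v}:=\bigwedge_{a,b}\gamma_{e_{a,b}(v)}(\tup y^{\pi,a,b}).
\]
If every $\exists\tup y\,\gamma_i$ holds then, for any $w$, the new variables can be chosen to satisfy all the $\lambda_{\pi,\pi(w)}$ at once.

If $\exists\tup y\bigwedge_i\gamma_i$ fails then, for any values of the new variables, the sets $L_\pi:=\{v:\lambda_{\pi,v}\text{ holds}\}$ form a listing. Indeed, suppose $|L_\pi|\ge K^2$. For random $a,b$ the values $e_{a,b}(v)$ are uniform and pairwise independent. By Chebyshev's inequality, $e_{a,b}(L_\pi)$ misses a given index with probability less than $K/|L_\pi|\le1/K$. So for some $a,b$ it misses none, and $\tup y^{\pi,a,b}$ satisfies every $\gamma_i$, a contradiction.

Unfold each phase into the binary tree of all its transcripts, whether or not they can occur, cutting off at the $O(m)$ bound or at a malformed message. Read Bob's nodes as $\wedge$ and Alice's as $\vee$. For a transcript $\tau$, counted from the start of Phase 1, let $X_\tau$ be the affine space of strings consistent with Alice's bits. Any leaf $\tau$ with $X_\tau=\emptyset$ is labelled $\bot$. Any other leaf $\tau$ of Phase 2 is labelled with the conjunction of those $\lambda_{\pi,v}$ for which $\pi$ is constantly $v$ on $X_\tau$. For a leaf $\tau$ of Phase 1, let $\Lambda_{\tau,j,b}$ be the formula so obtained from Phase 2, started at $j$, after Alice has said that $w_j=b$. If $X_\tau\neq\emptyset$, label $\tau$ with a copy of $\Phi$ in which $w_j$ is replaced by $\Lambda_{\tau,j,1}$ and $\neg w_j$ by $\Lambda_{\tau,j,0}$, renaming bound variables to avoid capture. Let $\Xi$ be the formula of Phase 1 with the new variables existentially quantified. By Gaussian elimination it is computable in polynomial time.

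For the first implication, let $\Phi[w]$ hold, and satisfy all the $\lambda_{\pi,\pi(w)}$. At each $\vee$ take Alice's answer on $w$. Every Phase 2 leaf consistent with $w$ is true, so $\Lambda_{\tau,j,w_j}$ is true whenever $w\in X_\tau$. By positivity, every Phase 1 leaf consistent with $w$ is true. Hence $\Xi$ holds.

For the second, suppose that $\Xi$ holds and $\exists\tup y\bigwedge_i\gamma_i$ fails. Fix witnesses, and give Bob the resulting listing. Descend through true subformulae, taking Bob's choice at each $\wedge$. A true node $\tau$ has $X_\tau\ne\emptyset$, so the descent follows a genuine run. It reaches a true leaf $\tau$ of Phase 1, where Bob has a guess $w'$. Suppose that $\Lambda_{\tau,j,b}$ is true for some $b\ne w'_j$. Descending through it in the same way, we follow a genuine run of Phase 2 to a true leaf. But Alice is caught at that leaf, so it has a false conjunct. Thus only literals that are true under $w'$ have true replacements, and $\Phi[w']$ holds by positivity.
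\end{proof}

\subsection{Delivering strings}\label{sec:deliver}

We first deliver short strings. We then use them to conduct a search, and use the search to deliver long strings.

For $t\in\F_{2^s}$, the $s$-bit \emph{fingerprint} of a string $y$ is $h_t(y):=\sum_jy_jt^j$. It is linear in $y$, and two distinct strings of length $\ell$ collide for at most $\ell$ values of $t$. Say that $t$ \emph{isolates} a set of strings of equal length if $h_t$ is injective on it. If several such sets, of strings of length at most $\ell$, contain fewer than $2^s/\ell$ pairs in all, then some $t$ isolates each of them.

If Bob has a string that contradicts a parity sent by Alice, he can \emph{locate} a position where it is wrong. He names the parity and repeatedly halves its support, with Alice sending the parity of one half. This costs $O(\log\ell+\log m)$ bits.

\begin{lemma}\label{lem:short}
Strings of length $m^4$ can be delivered.
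\end{lemma}
\begin{proof}
Bob will work in rounds. Each costs $O(k)$ bits, for some $k$ depending on the round, and divides by at least $2^k$ a measure of how much of the listing agrees with Alice.

\medskip\noindent\textbf{Items.}
We use a hash tree \cite{Merkle} with levels $0,\ldots,6$. Put $k_i:=10^{i+1}\lceil\log m\rceil$. The items of level $0$ are the $m^3$ consecutive $m$-bit blocks of $w$. Given $t_i\in\F_{2^{7k_i}}$, divide the items of level $i$ into consecutive groups of $\lceil\sqrt m\rceil$, the last possibly smaller. Each group yields an item of level $i+1$, the concatenation of its members' fingerprints at $t_i$. For large $m$ every item has at most $m$ bits, and level $6$ has a single item.

Formally, an item is a linear map $w\mapsto o(w)$, specified by its level $i$, its place in that level, and $t_0,\ldots,t_{i-1}$. So the number of possible items of level $i$ is at most $m^32^{7(k_0+\cdots+k_{i-1})}\le2^{k_i-4}$. The \emph{scales} of such an item are $k_i,2k_i,4k_i,\ldots$, ending with the first that is at least $m$. All are less than $2m$.

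\medskip\noindent\textbf{The menu.}
A \emph{question} is a triple $q=(o,k,t)$, where $o$ is an item, $k$ is one of its scales and $t\in\F_{2^{4k}}$. Its answer is $h_t(o(w))$, and its weight is $\omega(q):=2^{-5k}$. Then
\[
\sum_q\omega(q)=\sum_{o,k}2^{-k}\le\sum_{i=0}^62^{k_i-4}\,2^{1-k_i}<1.
\]
For each sequence of questions whose scales sum to at most $4m$, the menu contains the map giving all its answers. Let the weight of a sequence be the product of the weights of its terms. These weights sum to at most $4m+1$, and each is at least $2^{-20m}$, so the menu has size $2^{O(m)}$.

A \emph{record} is such a sequence together with a tuple of possible answers. It is \emph{listed} if the tuple is in Bob's list for that sequence. Let $M(\tau)$ be the sum, over all listed records extending $\tau$ (including $\tau$ itself), of the weight of the sequence of added questions. The empty record has $M\le(4m+1)N\le2^{2m}$, a listed record has $M\ge1$, and
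\begin{equation}\label{eq:mass}
\sum_{q,v}\omega(q)\,M(\tau,q,v)\le M(\tau),
\end{equation}
where $(\tau,q,v)$ extends $\tau$ by the question $q$ with answer $v$.

Bob keeps a record $\tau$, initially empty, whose answers are determined by what Alice has sent. He maintains $M(\tau)\le2^{2m-\Sigma}$, where $\Sigma$ is the sum of its scales. Once $M(\tau)<1$, the record is unlisted and Alice is caught. Until then $\Sigma\le2m$, so any one question may be added.

\medskip\noindent\textbf{Popular strings.}
Let $M(\tau)\ge1$. Call $v$ \emph{heavy} for $q=(o,k,t)$ if $M(\tau,q,v)>2^{-k}M(\tau)$, and \emph{light} otherwise. Let $P(o,k)$ be the set of strings $y$, of the length of $o(w)$, such that $h_t(y)$ is heavy for $(o,k,t)$ for every $t$. We claim that
\[
|P(o,k)|\le2^{3k}.
\]
By (\ref{eq:mass}) there are at most $2^{6k}$ heavy pairs $(t,v)$, so at most $2^{2k}$ heavy values on average over $t$. If $Y\subseteq P(o,k)$ had $2^{2k+2}$ members, then the average of $|h_t(Y)|$ would be at least $|Y|-\frac12|Y|^2m2^{-4k}=2^{2k+2}-8m>2^{2k}$. This proves the claim.

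\medskip\noindent\textbf{A round.}
A round has three steps.

$(a)$ Bob chooses and sends $t_0,\ldots,t_6$ in turn. He picks $t_i$ to isolate $P(o,k_i)$ for each of the at most $m^3$ items $o$ of level $i$ fixed by his earlier choices. This is possible since $m^42^{6k_i}<2^{7k_i}$. Alice sends the fingerprint of the top item, and Bob decodes downwards. Given a presumed fingerprint for $o$, its presumed value is the member of $P(o,k_i)$ with that fingerprint, or the zero string if there is none. This value supplies presumed fingerprints for the children of $o$. The presumed values at level $0$ form his \emph{proposal} for $w$.

$(b)$ Suppose that a position is now supplied at which the proposal is wrong. Alice sends the fingerprints of the seven items above that position. Let $o$, of level $i$, be the lowest of them whose presumed fingerprint was right; that of the top item was. Its presumed value was wrong, at the supplied position if $i=0$ and at the fingerprint of a child otherwise. By isolation, $o(w)\notin P(o,k_i)$.

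$(c)$ Starting at $k=k_i$, Bob repeats the following, always knowing that $o(w)\notin P(o,k)$. If $k\ge m$, he asks for all of $o(w)$. This determines a light answer to some question $(o,k,t)$, and he stops. If $k<m$, he asks for a $13k$-bit fingerprint of $o(w)$ that isolates $P(o,2k)$. If it matches some $y\in P(o,2k)\setminus P(o,k)$, he picks $t$ for which $h_t(y)$ is light, asks the question $(o,k,t)$, and stops if the answer is $h_t(y)$. There are three other outcomes: no member of $P(o,2k)$ matches, the match lies in $P(o,k)$, or the answer is not $h_t(y)$. Each shows that $o(w)\notin P(o,2k)$, and he doubles $k$.

When Bob stops, at some scale $k$, he appends the question and its light answer to $\tau$. This preserves his bound on $M(\tau)$. The costs in $(c)$ grow geometrically, and the rest of the round costs $O(\log m)$, including the name of the position. So the round costs $O(k)$ bits.

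\medskip\noindent\textbf{The two phases.}
The final scales of the rounds sum to at most $4m$. Hence any sequence of rounds, supplied with genuine errors, costs $O(m)$ bits and catches Alice within $O(m/\log m)$ rounds. Each proposal is determined by the listing and the transcript of the rounds so far. So, for a fixed listing, the set $\Gamma$ of all proposals that can arise, over all $w$ and all choices of errors, has size $2^{O(m)}$.

In Phase 1, Bob first asks for an $O(m)$-bit fingerprint of $w$ that isolates $\Gamma$, and then plays rounds. Whenever his proposal has the wrong fingerprint, he locates an error in $O(\log m)$ bits and completes the round. The phase ends when a proposal has the right fingerprint, and this proposal is his guess $w'$. (If Alice is caught first, he guesses the zero string.) In Phase 2 he carries on in the same way. Any proposal with the right fingerprint equals $w'$, and for it he uses the given position $j$. The rounds therefore continue until Alice is caught.
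\end{proof}

Plain binary search would cost $O(m^2)$ bits in the next lemma. We search with short, unreliable tests instead, as in \cite{FRPU}, and control the errors by multiplicative weights \cite{LW}.

\begin{lemma}\label{lem:search}
Let $s_0,\ldots,s_N$ be given linear functions of Alice's string, each of $18m$ bits. There are a menu and a protocol of $O(m)$ bits with the following property. If Bob holds any listing, and any sets $D_0,\ldots,D_N$ with $s_0\in D_0$ and $s_N\notin D_N$, then either Alice is caught, or she sends $s_{i-1}$ and $s_i$ for some $i$ with $s_{i-1}\in D_{i-1}$ and $s_i\notin D_i$.
\end{lemma}
\begin{proof}
Put $d:=\lceil m/\log m\rceil$, and repeat $s_N$ and $D_N$ up to index $m^d$. Divide $[0,m^d]$ repeatedly into $m$ equal parts. The resulting intervals of length greater than $1$ are the \emph{nodes} of a tree. The true \emph{label} of a node consists of the values $s_i$ at its $m-1$ interior division points.

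Any labelling, true or not, determines a \emph{search path}. Call $0$ good and $m^d$ bad, and call any other $i$ good if its value in the labelling lies in $D_i$, and bad otherwise. From the root, always move to the first part with a good left end and a bad right end. The path meets $d$ nodes and ends in a unit interval.

Let $c$ be a constant such that, for a fixed listing, the protocol of Lemma~\ref{lem:short} has at most $2^{cm}$ possible guesses. Choose $T=O(m/\log m)$ with $T\ge2d$ and $2^{T+cm}\le m^T$. For large $m$ we have $T\le m$. A \emph{plan} $\beta$ is a sequence of $T$ moves, each either a pass or a visit to a new node, which must be the root or a child of a visited node. There are at most $m^{3T}$ plans. Let $w_\beta$ be the concatenation of the true labels visited by $\beta$, padded to length $m^4$. Our menu contains, for each $\beta$, a copy of the menu of Lemma~\ref{lem:short} applied to $w_\beta$. A \emph{candidate} is a pair $(\beta,y)$, where $y$ is a possible guess under Bob's listing for that copy. Initially every candidate has weight $1$.

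Bob builds a plan in $T$ steps. At each step he divides the remaining candidates into classes, according to the labels that they give to the nodes visited so far. Let class $C$ have weight $W_C$, and let the total be $W$. In a field of size between $m^{20}$ and $2m^{20}$, averaging gives a $t$ such that
\[
\sum W_CW_{C'}\le m^{-16}W^2,
\]
the sum being over ordered pairs of distinct classes whose labels collide under $h_t$. Bob sends $t$, and Alice returns the fingerprint of the true labels of the visited nodes. Bob discards the classes that disagree. He calls a heaviest remaining class the \emph{leader}, and multiplies the weights in all other classes by $m^8$. His move is to visit the first unvisited node on the leader's search path. He passes if there is no such node, or no leader. He announces the move and discards the candidates whose plans differ from it. A step costs $O(\log m)$ bits.

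Let $\rho$ be the weight of the remaining classes other than the leader, before multiplication. Each of them collides with classes of total weight at least $\rho$, since the leader is at least as heavy as it is. Hence $\rho^2\le m^{-16}W^2$, and a step at most doubles the total weight. So a candidate that survives to the end, and was outside the leader in $e$ steps, has weight
\[
m^{8e}\le2^T\,m^{3T}\,2^{cm}\le m^{4T}.
\]
It was therefore in the leader in at least $T/2\ge d$ steps. In each of these a further node of its search path was visited, unless all had been. Thus the whole search path of every survivor has been visited.

Let $\beta$ be the final plan. Alice and Bob run Phase 1 for $w_\beta$, giving a guess $y$. If $y$ contradicts one of the $T$ fingerprints, Bob locates an error in $y$, and Phase 2 catches Alice. Otherwise $(\beta,y)$ is a survivor, and its search path ends in some $[i-1,i]$. Bob asks for $s_{i-1}$ and $s_i$. Either they are as required, or one of them differs from its value in $y$, and again Phase 2 catches Alice.
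\end{proof}

\begin{lemma}\label{lem:long}
Strings of length $N$ can be delivered.
\end{lemma}
\begin{proof}
Take fingerprints in the field of size $N^9$. For each $1\le i\le N$ and each $t$, the menu contains the map $w\mapsto h_t(w_1\ldots w_i)$; call its list $L_{i,t}$. For each pair $t,t'$, it also contains the menu of Lemma~\ref{lem:search} for
\[
s_i:=\big(h_t(w_1\ldots w_i),\ h_{t'}(w_1\ldots w_i)\big).
\]

Let $G_0$ consist of the empty string. For $i\ge1$, let $G_i$ be the set of $y\in\{0,1\}^i$ such that $h_t(y)\in L_{i,t}$ for at least a fraction $1/(2N^2)$ of all $t$. The usual list decoding count gives $|G_i|<4N^3$. Indeed, for $Y\subseteq G_i$ of size $4N^3$, the average of $|h_t(Y)\cap L_{i,t}|$ would be at least $2N-|Y|^2N/N^9>N$.

Put $G_i^+:=G_i\cup(G_{i-1}\times\{0,1\})$. As $N^2(12N^3)^2<N^9$, Bob can choose $t$ that isolates every $G_i^+$. Then each set
\[
E_i:=\{y\in G_i^+\setminus G_i:h_t(y)\in L_{i,t}\}
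\]
has at most $N$ members. By the definition of $G_i$ and a union bound over at most $N^2$ strings, he can choose $t'$ with $h_{t'}(y)\notin L_{i,t'}$ for all $i$ and all $y\in E_i$.

In Phase 1, Bob sends $t$ and $t'$, and Alice sends $h_t(w)$. His guess $w'$ is the member of $G_N$ with this fingerprint, or the zero string if there is none.

In Phase 2, Bob knows $j$ and $w_j\ne w'_j$. He puts
\[
D_i:=\{(h_t(y),h_{t'}(y)):y\in G_i,\text{ and }y_j=w_j\text{ if }j\le i\}.
\]
Then $s_0\in D_0$. Also $s_N\notin D_N$, since by isolation a witness $y$ would have to be $w'$. They run the protocol of Lemma~\ref{lem:search}. Unless it catches Alice, she sends some $s_{i-1}\in D_{i-1}$ and $s_i\notin D_i$. Let $y$ witness the former, and let $y^+$ be $y$ followed by $w_i$. The fingerprints of $y^+$ are $s_i$, and $y^+_j=w_j$ if $j\le i$. Hence $y^+\in G_i^+\setminus G_i$. Now either $h_t(y^+)\notin L_{i,t}$, or $y^+\in E_i$ and $h_{t'}(y^+)\notin L_{i,t'}$. In both cases a component of $s_i$ is outside its list, and Alice is caught.
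\end{proof}

This completes the proofs of Proposition~\ref{prop:elim} and Theorem~\ref{thm:sep}.

\section{Canonical Sentences}\label{sec:can}

Now fix $A$. For $n\ge|A|$, call a sentence $\theta$ \emph{$n$-canonical} for $A$ if, for all $B$ with $|B|\le n$,
\[
B\models\theta\quad\Longleftrightarrow\quad A\le B.
\]
By Lemma~\ref{lem:pres} and Proposition~\ref{prop:S}, this says that $\theta$ holds in $A$ and, on structures of size at most $n$, implies every sentence that holds in $A$. Such sentences exist, of size exponential in $n$ \cite{MMTetra}. Say that $A$ has \emph{short canonical sentences} if it has $n$-canonical sentences of size polynomial in $n$.

Let $A^\circ$ be the structure on the universe of $A$ that has, for each symbol $R$ and each non-empty set $I$ of its coordinates, the relation
\[
R_I:=A^I\setminus\mathrm{pr}_I(R^A).
\]
Its constraint satisfaction problem $\CSP(A^\circ)$ asks whether a given conjunction of atoms is satisfiable in $A^\circ$. By the theorem of Bulatov and Zhuk \cite{Bulatov,Zhuk}, the \CSP\ of every finite structure is in \Ptime\ or is \NP-complete.

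\begin{theorem}[Dichotomy]\label{thm:can}
A finite structure $A$ has short canonical sentences if and only if $\CSP(A^\circ)\in\coNP/\poly$. If $\CSP(A^\circ)$ is in \Ptime, then they can be computed in time polynomial in $n$. Otherwise $A$ does not have short canonical sentences, unless $\NP\subseteq\coNP/\poly$.
\end{theorem}

\noindent Propositions~\ref{prop:upper} and~\ref{prop:lower} give the first two claims, and the third then follows by Bulatov and Zhuk.

\begin{examples}
The digraphs $K_3$ and $\overline K_3$ both have \Pspace-complete model checking problems \cite{Martin}. The only non-empty relation of $K_3^\circ$ is equality, so $K_3$ has short canonical sentences. For $\overline K_3$ the problem contains $3$-colouring, which puts it on the other side. Every boolean digraph has short canonical sentences, by $2$-satisfiability. For the boolean structure with the single relation $\{(0,0,0),(1,1,1)\}$, the problem contains not-all-equal $3$-satisfiability and is \NP-complete.
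\end{examples}

\begin{proposition}\label{prop:upper}
If $\CSP(A^\circ)\in\coNP/\poly$, then $A$ has short canonical sentences, with prefix $\exists^*\forall^*\exists^*$. If $\CSP(A^\circ)\in\Ptime$, they can be computed in time polynomial in $n$.
\end{proposition}
\begin{proof}
Duplicating an element of $B$ gives a structure $B'$ with $B\le B'\le B$. So we need only consider $B$ with universe $\{1,\ldots,n\}$. Let $\Omega$ be the conjunction of the sentences $S_B$ of Proposition~\ref{prop:S}, over all such $B$ that are admissible for $A$. It is true in $A$, and false in each of these $B$ with $A\not\le B$. We write $\Omega$ briefly using switches, and then eliminate them.

Let $f$ be constantly $c$. For a tuple $\tup t$ over $B$, put $I(\tup t):=\{i:t_i\ne c\}$. Then $Z_{f,g}$ is a hypermorphism iff, for every $R$ and every $\tup t\notin R^B$, the map $g$ sends the restriction of $\tup t$ to $I(\tup t)$ into $R_{I(\tup t)}$. When $I(\tup t)$ is empty, this condition is to be read as $R^A=\emptyset$, and can be checked directly. Thus admissibility of $B$ amounts to the unsatisfiability of at most $n$ instances of $\CSP(A^\circ)$, and is in $\NP/\poly$. So there is a propositional formula $\chi$ of polynomial size, in switches $v$ that describe the tables of $B$ and a certificate, which is satisfiable for given tables exactly when $B$ is admissible. If $\CSP(A^\circ)\in\Ptime$, the Cook--Levin construction yields $\chi$ in polynomial time.

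The sentence $S_B$ depends on the tables of $B$ only through which atoms occur in each $\gamma_{c,I}$. Include all the atoms in $\tup u$ and $I$, each conjoined with the literal saying that the relevant tuple is absent from $B$. This gives one sentence $S$ with switches, which specialises to every $S_B$. Put $\Theta:=\neg\chi\vee S$, with the negation pushed to the literals. Then $\bigwedge_v\Theta[v]$ is equivalent to $\Omega$.

Take new variables $\tup x'=(x'_{a})_{a\in A}$, and a tuple $\tup y'$ of $r|A|$ more. For $a_0\in A$ and a set $I$ of $r$ variables of $\tup y'$, let $\delta_{a_0,I}$ be the conjunction of all atoms in $\tup x'$ and $I$ that hold in $A$ when $x'_a\mapsto a$ and all of $I$ is sent to $a_0$. The dual of Proposition~\ref{prop:elim} gives, in polynomial time, a formula $\Xi'$ with
\[
\Big(\forall\tup y'\bigvee_{a_0,I}\delta_{a_0,I}\Big)\wedge\Omega
\quad\Longrightarrow\quad\Xi'\quad\Longrightarrow\quad
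\Big(\bigvee_{a_0,I}\forall\tup y'\,\delta_{a_0,I}\Big)\vee\Omega.
\]
Put $\theta:=\exists\tup x'\,\Xi'$. Its prenex form has the stated prefix.

In $A$, under $x'_a\mapsto a$, the left-hand side holds by the pigeonhole principle. So $\theta$ is true in $A$, and hence in every $B$ with $A\le B$. Conversely, let $B\models\theta$, with witnesses $x'_a\mapsto f(a)$. If $\Omega$ holds in $B$, then $A\le B$. Otherwise some $\forall\tup y'\,\delta_{a_0,I}$ holds. Let $g$ be constantly $a_0$. Any atom of $\Delta_g$ becomes a conjunct of $\delta_{a_0,I}$ when $\tup x$ is renamed $\tup x'$ and its at most $r$ variables from $\tup u$ are renamed injectively into $I$. So $Z_{f,g}$ is a hypermorphism by $(\dag)$, and again $A\le B$.
\end{proof}

For the converse we instantiate all existential variables by one element, as is done with an $\exists$-canon in \cite{Martin}.

\begin{proposition}\label{prop:lower}
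If $A$ has short canonical sentences, then $\CSP(A^\circ)\in\coNP/\poly$.
\end{proposition}
\begin{proof}
Let $J$ be an instance of $\CSP(A^\circ)$ with variable set $V$. Define $B$ on $V\cup\{c\}$, where $c$ is new, as follows. A tuple $\tup t$ is absent from $R^B$ iff, for some $I$, the instance $J$ has the constraint $R_I$ on the restriction of $\tup t$ to $I$. Let $n:=\max(|A|,|B|)$, and let $\theta$ be a short prenex $n$-canonical sentence. We claim that $J$ is satisfiable iff $B\models\theta_{[\exists/c]}$. The latter sentence is universal, so this is a \coNP\ test with $\theta$ as advice.

(Forwards.) Let $g$ satisfy $J$, and put $Z:=(A\times\{c\})\cup\{(g(v),v):v\in V\}$. Suppose that $\tup t\notin R^B$, on account of a constraint $R_I$. Any tuple over $A$ that is $Z$-related to $\tup t$ restricts on $I$ to the $g$-image of that constraint's variables, and so is not in $R^A$. Hence $Z$ is a hypermorphism. As $A\models\theta$, Lemma~\ref{lem:pres} gives $B\models\theta_{[\exists/c]}$.

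(Backwards.) We have $B\models\theta$, so there is a hypermorphism $Z$ from $A$ to $B$. Choose $g:V\to A$ with $(g(v),v)\in Z$ for all $v$. Suppose that $g$ violates a constraint $R_I(\tup v)$. Then $g(\tup v)$ extends to a tuple of $R^A$. Carrying this tuple along $Z$ gives a tuple of $R^B$ whose restriction to $I$ is $\tup v$, contrary to the definition of $B$. So $g$ satisfies $J$.
\end{proof}

\section{Further Work}

The exponent that our proof gives in Theorem~\ref{thm:sep} is very large, and we do not know the true one, even for digraphs. It also grows with the arity $r$ of the signature, and it would be good to know whether separating formulae stay polynomial when the signature is part of the input. Finally, the bound in Corollary~\ref{cor:def} counts the tuples outside $Q$ as well as those inside. When $p$ is unbounded, we do not know whether there is always a definition of size polynomial in $|A|$, $p$ and $|Q|$.

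\end{document}
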